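\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Ja}{J_{\rm arb}}
\newcommand{\Ji}{J_{\rm ind}}
\newcommand{\Jm}{J_{\rm marg}}

\title{\large\bf Minimax screening size for a bounded group\\ of correlated Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Dependence among covariates carries information that marginal screening does not use. We determine how much can be gained from it when a bounded number of relevant covariates are jointly Gaussian with the response, while the other covariates are independent of these and have an arbitrary joint law. As the sample size $n$ and the dimension $p$ diverge at any relative rate, the minimax size of a sure screening set is $p^{\gamma+o(1)}$ for an explicit $\gamma$. Exact selection has a sharp threshold at $nJ=\log p$, where $J$ is the shared information of the response and the relevant covariates, a quantity known from secret key agreement. Both limits are attained without knowing the covariance. We apply the results to the pairwise rule of Gong, Zhang and Liu, whose thresholds for the squared correlation and the R squared are both about $1-p^{-4/n}$. In this model, no rule that judges each pair from its own data can lower the exponent 4 for the R squared. When there are two relevant covariates, a rule that compares overlapping pairs lowers both exponents to any number above 2, and no procedure can take either exponent below 2.

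\medskip
\noindent{\it Key words and phrases: Minimax Lower Bound, Pairwise Screening, Shared Information, Sure Screening, Variable Selection}
\end{quotation}

\section{Introduction}

When a study records far more covariates than observations, the analysis usually begins by discarding most of them. Sure Independence Screening (SIS) does this by ranking marginal correlations with the response \citep{fanlv}. Relevant covariates, such as the genes of one pathway, are often correlated with each other as well. This is a second source of evidence about which covariates to keep.

Several methods use this evidence. \citet{hero} calibrated thresholds for large sample correlations, and \citet{he} screened by partial correlations within estimated blocks. \citet{gzl} proposed to accept a pair of covariates when both its sample correlation and its R squared with the response exceed what $p$ independent noise covariates produce. Up to lower order corrections in the exponents, their conditions are
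\begin{equation}\label{eq:gzl}
1-\hat\rho_{ij}^{\,2}\le p^{-4/n}\qquad\text{and}\qquad 1-\hat R_{ij}^2\le p^{-4/n}.
\end{equation}
The accepted pairs then determine the penalty in a regression on the covariates kept by SIS. The exponent 4 comes from taking a maximum over all pairs, once for each statistic. This leaves open whether a signal must be that strong to be found, and how much pairs or larger groups can improve on SIS.

The closest sharp results concern independent covariates. For a Gaussian design and a fixed number of nonzero coefficients, \citet{jkr} found the exact sample size for support recovery. \citet{sc} treated general observation models with independent designs. For correlated Gaussian designs, \citet{wain} gave necessary and sufficient conditions with unmatched constants. \citet{jzz} and \citet{kjf} obtained optimal Hamming errors for Gram matrices that are sparse or can be made sparse. In their models the support is drawn independently of the design, so the design alone says nothing about it.

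In this paper we allow any nonsingular Gaussian law for the response and a bounded number of relevant covariates. The remaining covariates are independent of these and otherwise unrestricted. We find the exact exponent of the minimax screening size, and the exact constant in the sample size for selection. The constant is a minimum over partitions, the same expression that gives the multiterminal secret key capacity \citep{cn,chan}. To our knowledge it has not appeared in variable selection before. It reduces to the constant of \citet{jkr} when the relevant covariates are independent. The main difficulty is the upper bound, because the noise covariates can form any number of correlated groups that imitate the relevant one. We handle this with group weights that are learned from the design and change little when the relevant covariates are removed.

Section \ref{sec:lower} gives the model and two lower bounds. Section \ref{sec:method} describes the procedure, and Section \ref{sec:theory} shows that it is optimal. Section \ref{sec:num} evaluates the limits for designs of \citet{gzl}, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

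\section{Lower bounds for covariate screening}\label{sec:lower}

We observe a response vector $\mathbf y\in\mathbb R^n$ and covariate vectors $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$. The response has index $0$. An unknown set $S\subset\{1,\dots,p\}$ indexes the \emph{relevant} covariates, where $1\le |S|\le s$ and $s$ is fixed throughout. Put $\bar S=S\cup\{0\}$. The $n$ observations of $(Y,X_S)$ are i.i.d.\ Gaussian with nonsingular correlation matrix $\Sigma$, which may depend on $n$ and $p$. The \emph{noise} covariates, indexed by $N=\{1,\dots,p\}\setminus S$, are jointly independent of $(\mathbf y,\mathbf x_S)$. We consider two settings.
\begin{itemize}
\item[(ind)] The noise covariates are independent Gaussian variables with i.i.d.\ observations.
\item[(arb)] The matrix of noise covariates has an arbitrary law.
\end{itemize}
Thus $Y$ follows a linear model with coefficients supported in $S$, under the partial orthogonality condition of \citet{fansong}. For given $\Sigma$, the \emph{model} consists of all such laws, with the relevant covariates in any positions. A screening procedure returns a set $\hM$, and it succeeds if $S\subset\hM$.

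\subsection{The screening exponent}

Write $\Sigma_A$ for a principal submatrix. For disjoint nonempty subsets $C_0,\dots,C_r$ of $\bar S$, let
\[
I(C_0,\dots,C_r)=\frac12\log\frac{\det\Sigma_{C_0}\cdots\det\Sigma_{C_r}}{\det\Sigma_{C_0\cup\dots\cup C_r}}.
\]
This is the Kullback--Leibler divergence of the joint law of the blocks from the product of their laws. For two blocks it is their mutual information.

Consider partitions $\mathcal Q=(C_0,\dots,C_r)$ of $\bar S$ with $r\ge1$ and $0\in C_0$. In setting (arb), all of them are \emph{admissible}. In setting (ind), only those in which $C_1,\dots,C_r$ are singletons are admissible. For $H\subset\{1,\dots,r\}$, put $I_H=I(C_0,(C_e)_{e\in H})$. With $\mathcal Q$ ranging over admissible partitions, define for $t>0$
\begin{align}
\gamma(t)&=\max_{\mathcal Q}\ \max_{1\le \ell\le r}\ \min_{H\ni\ell}\ \big(|H|-tI_H\big)_+,\label{eq:gamma}\\
J&=\min_{\mathcal Q}\ \frac{I(C_0,\dots,C_r)}{r}.\label{eq:J}
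\end{align}
We write $\Ja$ or $\Ji$ when the setting matters. The quantity $\Ja$ is called the shared information, or multivariate mutual information \citep{chan}. Its marginal counterpart is $\Jm=\min_{j\in S}I(\{0\},\{j\})$.

\begin{proposition}\label{prop:gamma}
In either setting,
\[
(1-tJ)_+\le\gamma(t)\le(1-t\Jm)_+,
\]
and $\gamma(t)=0$ if and only if $tJ\ge1$. Moreover, $\gamma(t)\le\gamma(ct)\le\gamma(t)+(1-c)s$ for $0<c\le1$.
\end{proposition}

The first lower bound applies to every procedure, even one that knows $\Sigma$.

\begin{theorem}\label{thm:lower}
Fix $s$ and $\delta>0$. There is a sequence $\epsilon_p\to0$ such that the following holds in either setting, for all $n\ge1$ and all $\Sigma$. If a possibly randomized procedure always satisfies
\[
|\hM|\le p^{\gamma(n/\log p)-\delta},
\]
then $P(S\subset\hM)\le\epsilon_p$ for some law in the model. This law can be taken Gaussian, with i.i.d.\ observations and a block diagonal noise covariance whose blocks have size at most $s$.
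\end{theorem}

The proof explains formula \eqref{eq:gamma}. We reveal $C_0$ and hide every other block among about $p$ independent copies of itself. To locate block $\ell$, one may search for it jointly with any collection $H\ni\ell$ of blocks. There are about $p^{|H|}$ candidates, and the data reduce their number by the factor $e^{-nI_H}$.

\subsection{Rules that judge each pair separately}

A \emph{pair-by-pair rule} accepts $\{i,j\}$ when $(\mathbf x_i,\mathbf x_j,\mathbf y)$ lies in a given measurable set, symmetric in its first two arguments. It retains all members of accepted pairs. The set may depend on $n$, $p$ and $\Sigma$. Rule \eqref{eq:gzl} is of this kind. The next theorem shows that in setting (arb) such rules cannot lower the exponent 4 for the R squared, however strongly the pair is correlated.

\begin{theorem}\label{thm:local}
Fix $0<v<4$ and $0<\delta<1-v/4$. Let $n\ge1$ and $\rho\in[0,1)$ depend on $p$ in any way. Let the relevant covariates $X_1,X_2$ be standard Gaussian with correlation $\rho$. Let $Y=\beta(X_1-X_2)+\varepsilon$ with an independent standard Gaussian $\varepsilon$, where $\beta$ is such that the population R squared satisfies $1-R^2=p^{-v/n}$. Let the noise covariates be jointly Gaussian and standardized, with common correlation $\rho$ and i.i.d.\ observations.

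If a pair-by-pair rule accepts $\{1,2\}$ with probability tending to one as $p\to\infty$, then it retains at least $p^{1-v/4-\delta}$ noise covariates with probability tending to one.
\end{theorem}

\section{Variable selection using weighted group screening}\label{sec:method}

Theorem \ref{thm:local} suggests that a group should be judged against the groups that overlap it. We first assign weights to groups using only the design, and then bring in the response.

\subsection{Weights from the design}

Assume $n\ge s+2$ and $p\ge3$, and put
\[
n_*=n-s-1,\qquad \nu=\frac{n_*}{2}\Big(1-\frac1{\log p}\Big).
\]
Call a set of variables nonsingular if its centered data vectors are linearly independent. A \emph{group} is a nonempty nonsingular set of at most $s$ covariates. Let $\hS$ denote sample correlation matrices. For disjoint nonsingular sets $T$ and $U$, define
\[
\Lambda(T,U)=\left(\frac{\det\hS_T\,\det\hS_U}{\det\hS_{T\cup U}}\right)^{\nu}\in[1,\infty],
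\]
a negative power of Wilks' statistic. The two statistics in \eqref{eq:gzl} are special cases, since $\Lambda(\{i\},\{j\})=(1-\hat\rho_{ij}^{\,2})^{-\nu}$ and $\Lambda(\{i,j\},\{0\})=(1-\hat R^2_{ij})^{-\nu}$.

In setting (ind), the weight of a group $T$ is $q(T)=p^{-|T|}(\det\hS_T)^{-\nu}$. In setting (arb), we define the weights of groups of size $k=1,\dots,s$ recursively by
\begin{equation}\label{eq:weights}
\begin{gathered}
w(T)=\min\Big\{1,\ \min_{\emptyset\ne U\subsetneq T}q(U)\Lambda(U,T\setminus U)\Big\},\qquad
d_k(i)=\sum_{T\ni i,\ |T|=k}w(T),\\
z(T)=1+\max_{i\in T}d_k(i),\qquad q(T)=\frac{w(T)}{p\,z(T)}.
\end{gathered}
\end{equation}
For a singleton, $w=1$ and $q=1/(2p)$. The factor $w(T)$ rewards dependence within $T$. The factor $z(T)$ discounts that dependence when a member of $T$ belongs to many other dependent groups. Limiting degrees in order to limit the influence of a few vertices is an idea familiar from node privacy for graphs \citep{knrs}.

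\subsection{Screening with the response}

Let $m$ be the permitted size of $\hM$, and put $m_0=\lfloor m/\{4(2s^2)^s\}\rfloor$, which we assume is positive. The procedure visits sets $K$ of covariates, starting from $K=\emptyset$. If $|K|<s$ and $K\cup\{0\}$ is nonsingular, it performs three steps at $K$.
\begin{enumerate}
\item Give each group $T$ with $T\cap K=\emptyset$ and $|T|+|K|\le s$ the score
\[
e_K(T)=q(T)\,\Lambda(T,K\cup\{0\}).
\]
\item For each nonconstant covariate $i\notin K$, choose a group of highest score containing $i$, and call it the \emph{witness} of $i$. List the $m_0$ covariates whose witnesses score highest, or all of them if there are fewer. Break ties by index.
\item Visit $K\cup\{j\}$ for every $j$ that lies in the witnesses of at least $m_0/(2s)$ listed covariates.
\end{enumerate}
The output $\hM$ is the union of all lists and all visited sets. Each visit leads to at most $2s^2$ new ones, so there are at most $2(2s^2)^s$ visits. Each adds at most $m_0+1$ covariates, and hence $|\hM|\le m$.

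\begin{remark}
The procedure needs only $s$, $m$ and the choice of weights. Its cost is $O(np^2+p^s)$, so for $s=2$ it costs the same as applying \eqref{eq:gzl} to all pairs. The set $K$ plays the role of the conditioning set in conditional SIS \citep{bfv}, but here it is found from the data.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

As in \citet{gzl}, the limits are taken as $p\to\infty$ and are uniform in the sample size.

\begin{theorem}\label{thm:upper}
Fix $s$ and $\delta>0$. In either setting, use the corresponding weights and take
\[
m\ge p^{\gamma(n_*/\log p)+\delta}.
\]
Then $P(S\subset\hM)\to1$ as $p\to\infty$, uniformly over $n\ge s+2$, all $\Sigma$ and all laws in the model.
\end{theorem}

By Proposition \ref{prop:gamma}, the values of $\gamma$ in Theorems \ref{thm:lower} and \ref{thm:upper} differ by at most $s(s+1)/n$. The minimax screening size is therefore $p^{\gamma(n/\log p)+o(1)}$ whenever $n\to\infty$, however slowly. In particular, no noise law is harder, at this scale, than independent Gaussian blocks of size at most $s$.

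Adding a cleaning step on held-out observations, in the manner of \citet{wr}, gives exact selection.

\begin{theorem}\label{thm:exact}
Fix $s$ and $0<\delta<1$, and consider either setting.
\begin{enumerate}
\item[(a)] There are $n_0=n_0(s,\delta)$ and an estimator $\widehat S$, not depending on $\Sigma$, such that $P(\widehat S=S)\to1$ as $p\to\infty$, uniformly over $n\ge n_0$ and all laws with $nJ\ge(1+\delta)\log p$.
\item[(b)] If $nJ\le(1-\delta)\log p$, then every procedure with $|\hM|\le p^{\delta/2}$ has worst-case success probability tending to zero. In particular, so does every estimator of $S$.
\end{enumerate}
\end{theorem}

If the relevant covariates are independent with unit variance, and the regression has coefficients $\beta_j$ and error variance $\sigma^2$, then
\[
\Ja=\Ji=\min_{\emptyset\ne B\subset S}\frac1{2|B|}\log\Big(1+\sigma^{-2}\sum_{j\in B}\beta_j^2\Big).
\]
This is the constant of \citet{jkr}, which thus remains valid for arbitrary noise. For a correlated pair, we obtain the best possible exponents in \eqref{eq:gzl}.

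\begin{corollary}\label{cor:pair}
In setting (arb), let $|S|=s=2$. Let $\rho$ be the correlation of the relevant pair and $R^2$ its population R squared. Fix $u,v>0$, and consider all $\Sigma$ with
\[
1-\rho^2\le p^{-u/n}\qquad\text{and}\qquad1-R^2\le p^{-v/n},
\]
as $n,p\to\infty$. If $\min(u,v)>2$, one estimator recovers $S$ with probability tending to one, uniformly over this class. If $\min(u,v)<2$, the class contains matrices $\Sigma$, with both regression coefficients nonzero, for which sure screening needs at least $p^c$ covariates in the worst case, where $c=c(u,v)>0$.
\end{corollary}

The regression of \citet{gzl} uses only covariates kept by SIS, so it is subject to the following bound.

\begin{corollary}\label{cor:sis}
Fix $s$ and $\delta>0$. In setting (ind), if SIS keeps at most $p^{1-\delta}e^{-n\Jm}$ covariates, then its success probability tends to zero as $p\to\infty$.
\end{corollary}

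A method that starts by keeping $p^{o(1)}$ covariates with SIS therefore needs $n\Jm\ge(1-o(1))\log p$. This exceeds the optimal sample size by the factor $J/\Jm$.

\begin{remark}
Suppose that all off-diagonal entries $\sigma_{ij}$ of $\Sigma$ tend to zero. A second order expansion shows that $2I(C_0,\dots,C_r)$ is asymptotic to the sum of $\sigma_{ij}^2$ over pairs in different blocks. By the theorem of \citet{tutte} and \citet{nw}, $2\Ja$ is then asymptotic to the largest fractional packing of spanning trees in the graph on $\bar S$ with capacities $\sigma_{ij}^2$. The quantity $2\Jm$ corresponds to using one tree only, the star centered at the response. If all the $\sigma_{ij}$ are equal and nonzero, then $\Ja/\Jm\to(|S|+1)/2$.
\end{remark}

\section{Numerical examples}\label{sec:num}

Table \ref{tab} gives the asymptotic thresholds for two designs of \citet{gzl}. Both have ten relevant covariates with unit variance and coefficient 2. In their Example 1 these form two independent blocks of five, with correlation $0.8$ inside each block. In their Example 3 only the first five are correlated.

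\begin{table}[h]
\centering
\begin{tabular}{lccc}\hline
 & SIS first & Optimal, (arb) & Optimal, (ind)\\
Design & $1/\Jm$ & $1/\Ja$ & $1/\Ji$\\\hline
Example 1, $\sigma=2$ & 3.79 & 1.45 & 1.45\\
Example 1, $\sigma=6$ & 4.71 & 2.31 & 1.70\\
Example 3, $\sigma=6$ & 69.0 & 22.6 & 22.6\\\hline
\end{tabular}
\caption{Values of $n/\log p$ needed for exact selection. The first column is the lower bound from Corollary \ref{cor:sis}, and the other two are the thresholds of Theorem \ref{thm:exact}.}\label{tab}
\end{table}

The finest partition attaining \eqref{eq:J} is unique. See \citet{chan} for setting (arb); in setting (ind) this follows from submodularity of the log determinant. It therefore suffices to compare partitions that respect the symmetries of $\Sigma$. For Example 1, put $I_x=-\log(4.2\times0.2^4)$ and $I_y=\frac12\log(1+168/\sigma^2)$. Then $\Ji=(I_x+I_y)/10$ and $\Ja=\min(\Ji,I_y/2)$. When $\sigma=6$, noise arranged in blocks of five is thus strictly harder than independent noise. For Example 3, $\Ja=\Ji=\frac1{10}\log(56/36)$. In all three rows, starting with SIS more than doubles the required sample size.

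\section{Discussion}\label{sec:disc}

We have found the minimax screening size and the selection threshold for a bounded Gaussian group that is independent of the other covariates. The results do not cover growing $s$, or correlation between relevant and noise covariates. For bounded $n$ our two exponents can differ by up to $s(s+1)/n$. The procedure is meant to show that the lower bound is attained: its constants are large, and we make no claim about its performance at moderate $p$. It remains open whether the same limits can be reached at a cost far below $p^s$.

\appendix
\section{Technical Proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:gamma}]
For the upper bound take $H=\{\ell\}$, and note that $I(C_0,C_\ell)\ge\Jm$. If $tJ\ge1$, taking $H=\{1,\dots,r\}$ gives $\gamma(t)=0$.

Now let $tJ<1$ and let $\mathcal Q$ attain \eqref{eq:J}. Merging the blocks in a nonempty $H$ into $C_0$ gives either an admissible partition or the trivial one, with information $rJ-I_H$. Hence $rJ-I_H\ge(r-|H|)J$, that is, $I_H\le|H|J$. So $|H|-tI_H\ge1-tJ$ for every nonempty $H$, which gives the lower bound.

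The last claim follows from $I_H\ge0$ and $|H|-ctI_H=c(|H|-tI_H)+(1-c)|H|$.
\end{proof}

\noindent{\bf A planted model.}
Both lower bounds use the following construction. The argument is a form of the planting trick of \citet{ac}; see also \citet{mnsz}.

Fix a partition $(C_0,\dots,C_r)$, an index $\ell\in\{1,\dots,r\}$ and an integer $b\ge1$. Under $Q$, the data consist of a sample from $\mathcal N(0,\Sigma_{C_0})$ and, for each $e\ge1$, of $b$ \emph{slots} that each hold a sample from $\mathcal N(0,\Sigma_{C_e})$. All samples have size $n$ and are independent. Under $P$, we draw $\theta$ uniformly from $\{1,\dots,b\}^r$. The block $C_0$ and the slots $\theta_1,\dots,\theta_r$ together hold a sample from $\mathcal N(0,\Sigma)$. The other slots are independent as before.

Let $L_H(\theta)$ be the joint density of the samples of $C_0$ and $(C_e)_{e\in H}$ divided by the product of their marginal densities, evaluated at the slots $\theta_e$. In particular $L_\emptyset=1$. Put
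\[
Z_a=b^{-r}\sum_{\theta':\,\theta'_\ell=a}L_{\{1,\dots,r\}}(\theta'),\qquad Z=\sum_{a=1}^bZ_a.
\]
Then $Z$ is the density of the data under $P$ with respect to $Q$, so $\E_P(1/Z)=1$. The posterior probability of $\theta_\ell=a$ is $Z_a/Z$.

\begin{lemma}\label{lem:plant}
Let $\mathcal F$ be generated by $\theta$ and by the data in $C_0$ and the chosen slots. Under $P$,
\[
\E(Z\mid\mathcal F)\le\sum_Hb^{-|H|}L_H(\theta),\qquad
\E(Z_{\theta_\ell}\mid\mathcal F)\le\sum_{H\ni\ell}b^{-|H|}L_H(\theta).
\]
Moreover, $\log L_H(\theta)$ has mean $nI_H$ and variance at most $2(s+1)nI_H$.
\end{lemma}

\begin{proof}
Suppose that $\theta'$ agrees with $\theta$ exactly on $H$. Its other slots are independent of each other and of $\mathcal F$. Integrating them out gives $\E\{L_{\{1,\dots,r\}}(\theta')\mid\mathcal F\}=L_H(\theta)$. There are at most $b^{r-|H|}$ such $\theta'$, which proves both inequalities.

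Next, whiten $C_0$ and each $C_e$, $e\in H$, separately. The joint covariance then has eigenvalues $\lambda_1,\dots,\lambda_k>0$ with sum $k\le s+1$. One observation contributes
\[
-\tfrac12\sum_i\log\lambda_i+\tfrac12\sum_i(\lambda_i-1)G_i^2
\]
to $\log L_H(\theta)$, where the $G_i$ are independent standard Gaussians. The mean is $I_H=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$ and the variance is $\frac12\sum_i(\lambda_i-1)^2$. Finally, $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2k)$ for $0<\lambda\le k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Write $\gamma=\gamma(n/\log p)$. We may assume $\gamma\ge\delta$, since otherwise $\hM$ is empty. Use the planted model with $\mathcal Q$ and $\ell$ attaining \eqref{eq:gamma}, and with $b=\lfloor p/s\rfloor$. It has at most $p$ covariates; fill the remaining positions with independent standard Gaussians. For each $\theta$ this is a law of the stated form. In setting (ind) the slots are single covariates, so the noise covariates are independent.

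For every $H\ni\ell$ we have $nI_H\le(|H|-\gamma)\log p\le s\log p$. By Lemma \ref{lem:plant} and Chebyshev's inequality, with probability $1-O(1/\log p)$,
\[
L_H(\theta)\le p^{|H|-\gamma+\delta/8}\quad\text{for all }H\ni\ell.
\]
On this event, $\E(Z_{\theta_\ell}\mid\mathcal F)=O(p^{-\gamma+\delta/8})$. By Markov's inequality, $Z_{\theta_\ell}\le p^{-\gamma+\delta/4}$ and $1/Z\le p^{\delta/4}$ with probability $1-o(1)$. So the true slot $\theta_\ell$ has posterior probability at most $p^{-\gamma+\delta/2}$, with probability $1-o(1)$.

The set $\hM$ meets at most $p^{\gamma-\delta}$ slots of block $\ell$. Those among them with posterior probability at most $p^{-\gamma+\delta/2}$ have total posterior probability at most $p^{-\delta/2}$. Therefore
\[
P(S\subset\hM)\le p^{-\delta/2}+o(1).
\]
The left side is an average over $\theta$, so the bound holds for some $\theta$. All error terms depend only on $s$, $\delta$ and $p$.
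\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:local}]
Write the noise covariates as $X_i=\sqrt\rho\,F+\sqrt{1-\rho}\,\xi_i$, where $F$ and the $\xi_i$ are independent standard Gaussians, independent of $Y$. Let $b=\lceil p^{v/4+\delta/2}\rceil$. Form $\lfloor(p-2)/(2b)\rfloor$ disjoint batches of noise covariates, each consisting of two families of size $b$.

Let $Q$ be the law of the samples of $Y$, $F$ and the $\xi_i$ in one batch. Define $P$ by choosing one index uniformly from each family, say $i$ and $j$, and setting $Y=\beta\sqrt{1-\rho}\,(\xi_i-\xi_j)+\varepsilon$. Under $P$, the triple $(X_i,X_j,Y)$ has the law of the relevant triple. Hence the event $D$ that the batch contains an accepted pair satisfies $P(D)\to1$.

The factor $F$ is independent of everything else under both laws. Apart from $F$, this is the planted model for $(Y,\xi_i,\xi_j)$ with singleton blocks. We have
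\[
nI_{\{1,2\}}=-\tfrac n2\log(1-R^2)=\tfrac v2\log p,\qquad
nI_{\{1\}}=nI_{\{2\}}=-\tfrac n2\log(1-R^2/2)\le\tfrac v4\log p.
\]
By Lemma \ref{lem:plant}, the event $\Omega\in\mathcal F$ that $L_H(\theta)\le p^{|H|(v+\delta)/4}$ for all $H$ has $P(\Omega)\to1$. On $\Omega$ we have $\E_P(Z\mid\mathcal F)\le1+3p^{-\delta/4}$. Since $\E_P(1/Z)=1$,
\[
\E_P\{(Z+Z^{-1}-2)1_\Omega\}\le2+3p^{-\delta/4}-2P(\Omega)\to0.
\]
Thus $Z\to1$ in $P$-probability, and $Q(D)=\E_P(Z^{-1}1_D)\to1$.

Every batch has law $Q$ in the actual data. By Markov's inequality, at least half of the batches contain an accepted pair, with probability tending to one. For large $p$ this gives at least $p^{1-v/4-\delta}$ retained noise covariates.
\end{proof}

\noindent{\bf Preparation for the upper bound.}
Below, ``with high probability'' means with probability tending to one as $p\to\infty$, uniformly as in Theorem \ref{thm:upper}. Put
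\[
\kappa=(\log p)^{s^2},\qquad\eta=(\log p)^{-1/4},\qquad t'=(1-2\eta)\,n_*/\log p,
\]
and take $p$ so large that $\eta<1/2$. The statistic $\Lambda(A,U)$ depends only on the spans of the centered vectors in $A$ and in $U$. If $u_1,\dots,u_a$ is a basis of the first span, the formula for Gram determinants gives
\begin{equation}\label{eq:gram}
\Lambda(A,U)^{-1/\nu}=\prod_{i=1}^a\frac{\mathrm{dist}^2\{u_i,\mathrm{span}(U,u_1,\dots,u_{i-1})\}}{\mathrm{dist}^2\{u_i,\mathrm{span}(u_1,\dots,u_{i-1})\}}.
\end{equation}

\begin{lemma}\label{lem:null}
Let $U$ be a fixed nonsingular set of $b\ge1$ vectors. Let $A$ consist of $a\ge1$ variables whose observations are i.i.d.\ nondegenerate Gaussian, where $a+b\le s+1$. Then $\E\Lambda(A,U)\le(\log p)^{as}\le\kappa$.
\end{lemma}

\begin{proof}
After whitening, the $u_i$ are independent standard Gaussian vectors in a space of dimension $n-1$. Given its predecessors, the $i$th factor in \eqref{eq:gram} has the $\mathrm{Beta}(\alpha,b/2)$ law with $\alpha=(n-b-i)/2\ge n_*/2$. This law is stochastically larger than $\mathrm{Beta}(\alpha,s)$. Its moment of order $-\nu$ is therefore at most
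\[
\prod_{k=0}^{s-1}\frac{\alpha+k}{\alpha+k-\nu}\le(\log p)^s,
\]
because $\nu\le(1-1/\log p)\alpha$. Multiplying over $i$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:signal}
With high probability, $\Lambda(A,B)\ge p^{\,t'I(A,B)-\eta}$ for all disjoint nonempty $A,B\subset\bar S$.
\end{lemma}

\begin{proof}
It suffices to treat one pair, with $a=|A|\le|B|$. Let $(u_i,v_i)$, $i\le a$, be the centered samples of the population canonical variates, with canonical correlations $\rho_i$. These pairs are independent. Put $\zeta_i=\rho_i/(1-\rho_i^2)^{1/2}$ and $g(x)=\{\log(1+x^2)\}^{1/2}$, so that $2I(A,B)=\sum_ig(\zeta_i)^2$.

Replacing $B$ by $v_i$ can only increase the $i$th factor in \eqref{eq:gram}. Project $u_i$ and $v_i$ on the orthogonal complement of the constant vector and $u_1,\dots,u_{i-1}$, which has dimension $k=n-i\ge2$. Splitting $u_i$ along $v_i$ shows that the increased factor is $1/(1+\hat\zeta_i^2)$, where
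\[
\hat\zeta_i=(\zeta_i\chi_k+G)/\chi_{k-1}.
\]
Here $G$ is standard Gaussian and $\chi_k,\chi_{k-1}$ are chi variables, all independent.

Since $g(x)^2\ge x^2/(1+x^2)$, we have $|g'(x)|\le(1+x^2)^{-1/2}$ for $x\ne0$. So both $g(x)$ and $g(e^x)$ are 1-Lipschitz in $x$, and
\[
|g(\hat\zeta_i)-g(\zeta_i)|\le|G|/\chi_{k-1}+|\log(\chi_k/\chi_{k-1})|.
\]
The law of the right side does not involve $\Sigma$. After multiplication by $\sqrt n$, it is tight over $n\ge s+2$. By the triangle inequality in $\mathbb R^a$, with high probability,
\[
\Big\{\frac{n_*}{2\nu}\log\Lambda(A,B)\Big\}^{1/2}\ge\{n_*I(A,B)\}^{1/2}-(\log p)^{1/4}.
\]
Now use $(x-y)_+^2\ge(1-\eta)x^2-y^2/\eta$ for $x,y\ge0$, together with $1-\eta\le2\nu/n_*\le1$. This gives $\log\Lambda(A,B)\ge(1-2\eta)n_*I(A,B)-\eta\log p$.
\end{proof}

For nonempty $A\subset S$, define
\begin{equation}\label{eq:h}
h(A)=\max\{r-t'I(C_1,\dots,C_r)\}.
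\end{equation}
In setting (arb), the maximum is over all partitions $(C_1,\dots,C_r)$ of $A$, including $r=1$. In setting (ind), only the partition into singletons is allowed. The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:weights}
Let $M=(\kappa\log p)^{2^s+1}$. In either setting, the following hold with high probability.
\begin{enumerate}
\item[(i)] For every $K\subset S$ with $|K|<s$, the scores $e_K(U)$ of the groups $U\subset N$ sum to at most $M$.
\item[(ii)] For every nonempty $A\subset S$, we have $q(A)\ge(Mp^\eta)^{-|A|}p^{-h(A)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Setting (ind).} For $U=\{i_1,\dots,i_k\}\subset N$,
\[
e_K(U)=p^{-k}\prod_{l=1}^k\Lambda\big(\{i_l\},K\cup\{0,i_1,\dots,i_{l-1}\}\big).
\]
Applying Lemma \ref{lem:null} to one factor at a time gives $\E e_K(U)\le\kappa p^{-k}$. The sum in (i) thus has mean at most $s\kappa$, and Markov's inequality proves (i). Similarly, $p^{|A|}q(A)$ is a product of $|A|-1$ factors $\Lambda$, and Lemma \ref{lem:signal} gives (ii).

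\emph{Setting (arb).} The weights of noise groups now depend on the relevant covariates, so Lemma \ref{lem:null} does not apply directly. Let $w^\circ,d^\circ_k,z^\circ,q^\circ$ be the result of running \eqref{eq:weights} on the noise covariates alone, with the same constants $p$ and $\nu$. These quantities are independent of $(\mathbf y,\mathbf x_S)$. For each $i$ and $k$, the weights $q^\circ(U)$ of the groups $U\ni i$ of size $k$ sum to at most $1/p$. Hence $\sum_Uq^\circ(U)\le s$. Define
\[
\Xi=2^s+\sum_{\emptyset\ne A\subset\bar S}\ \sum_{\substack{\text{groups }U\subset N\\|U|+|A|\le s+1}}q^\circ(U)\Lambda(U,A).
\]
Conditioning on the noise and using Lemma \ref{lem:null} gives $\E\Xi\le2^s+2^{s+1}s\kappa$. So $2\le\Xi\le\kappa\log p$ with high probability.

We claim that, with $c_k=2^k-2$,
\begin{equation}\label{eq:stable}
\Xi^{-c_k}\le q(U)/q^\circ(U)\le\Xi^{c_k}\qquad\text{for all groups }U\subset N\text{ with }|U|\le k.
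\end{equation}
This is clear for $k=1$. Assume it for $k-1$, and put $D=\Xi^{c_{k-1}}$. For a noise group $T$ of size $k$, the definition of $w$ gives
\[
D^{-1}\le w(T)/w^\circ(T)\le D.
\]
Next consider the groups $T$ of size $k$ that meet $S$. At most $2^s$ of them lie in $S$, and each has $w(T)\le1$. Every other one has the form $A\cup U$ with nonempty $A\subset S$ and $U\subset N$, and satisfies
\[
w(T)\le q(U)\Lambda(U,A)\le Dq^\circ(U)\Lambda(U,A).
\]
Therefore
\begin{equation}\label{eq:mixed}
\sum_{|T|=k,\ T\cap S\ne\emptyset}w(T)\le D\Xi.
\end{equation}
It follows that $d_k^\circ(i)/D\le d_k(i)\le Dd_k^\circ(i)+D\Xi$ for $i\in N$. For noise groups $T$ of size $k$, this gives
\[
D^{-1}z^\circ(T)\le z(T)\le2D\Xi\,z^\circ(T)\le D\Xi^2z^\circ(T).
\]
Since $D^2\Xi^2=\Xi^{c_k}$, we obtain \eqref{eq:stable} for $k$.

By \eqref{eq:stable}, the sum in (i) is at most $\Xi^{c_s}\Xi\le M$. This proves (i).

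For (ii), note that \eqref{eq:mixed} gives $z(A)\le M$ for every $A\subset S$ with $|A|\ge2$, while $z(A)=2$ for singletons. Definition \eqref{eq:h} gives
\[
h(A)\ge1,\qquad h(A)\ge h(U)+1-t'I(U,A\setminus U)\quad(\emptyset\ne U\subsetneq A),
\]
where the second inequality comes from adding the block $A\setminus U$ to an optimal partition of $U$. By induction on $|A|$ and Lemma \ref{lem:signal}, for each such $U$,
\[
q(U)\Lambda(U,A\setminus U)\ge(Mp^\eta)^{-(|A|-1)}p^{\,1-h(A)-\eta}.
\]
The right side is at most one, so it is also a lower bound for $w(A)$. Dividing by $p\,z(A)\le pM$ proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Almost surely $\bar S$ is nonsingular. Work on the events of Lemmas \ref{lem:signal} and \ref{lem:weights}. Among the visited sets contained in $S$, let $K$ have the largest size. Suppose that some $j\in S$ is not in $\hM$. Then $j\notin K$ and $|K|<s$.

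We first find a group of high score that contains $j$. Let $(C_1,\dots,C_r)$ attain $h(S\setminus K)$, put $C_0=K\cup\{0\}$, and let $j\in C_\ell$. The partition $(C_0,\dots,C_r)$ is admissible. By \eqref{eq:gamma}, some $H\ni\ell$ has $|H|-t'I_H\le\gamma(t')$. Let $B=\bigcup_{e\in H}C_e$.

Up to a term that depends only on $A$, the objective in \eqref{eq:h} is a sum over blocks. So $(C_e)_{e\in H}$ attains $h(B)$; otherwise we could improve the partition of $S\setminus K$. Consequently
\[
h(B)-t'I(B,C_0)=|H|-t'I_H\le\gamma(t'),
\]
and the two lemmas give
\[
e_K(B)\ge\tau:=(Mp^\eta)^{-s-1}p^{-\gamma(t')}.
\]

Since $j\in B$ was not listed at $K$, the list has $m_0$ members, and all their witnesses score at least $\tau$. By Lemma \ref{lem:weights}(i), at most $M/\tau$ groups inside $N$ have such a score. Each is the witness of at most $s$ covariates. Proposition \ref{prop:gamma} gives $\gamma(t')\le\gamma(n_*/\log p)+2\eta s$, so for large $p$,
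\[
sM/\tau\le p^{\gamma(n_*/\log p)+o(1)}\le m_0/2.
\]
Hence at least $m_0/2$ listed covariates have witnesses that meet $S\setminus K$. Some $j'\in S\setminus K$ then lies in the witnesses of at least $m_0/(2s)$ listed covariates. The procedure visits $K\cup\{j'\}\subset S$, which contradicts the choice of $K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
In part (b), Proposition \ref{prop:gamma} gives $\gamma(n/\log p)\ge\delta$, and we apply Theorem \ref{thm:lower} with $\delta/2$. An estimator of $S$ may be assumed to return at most $s$ covariates, so it is covered too.

For part (a), split the observations into parts of sizes $n_1=n-n_2$ and $n_2=\lceil\delta n/3\rceil$. Since $(1-\delta/3)(1+\delta)>1$, we can choose $n_0$ so that for $n\ge n_0$ both parts have size at least $s+2$, and
\[
(n_1-s-1)J\ge\log p,\qquad(n_2-s-1)J\ge(\delta/3)\log p.
\]
Run the screening procedure on the first part with $m=\lceil p^{\delta/(8s)}\rceil$. Its exponent $\gamma$ is zero by Proposition \ref{prop:gamma}, so $S\subset\hM$ with high probability.

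Using only the second part, accept a group $T\subset\hM$ if $T\cup\{0\}$ is nonsingular and
\[
\Lambda\big(U,(T\setminus U)\cup\{0\}\big)\ge p^{\delta/4}
\]
for all nonempty $U\subset T$ in setting (arb), or for all singletons $U\subset T$ in setting (ind). Let $\widehat S$ be the union of the accepted groups.

For $T=S$, each split tested is an admissible partition with $r=1$, so its information is at least $J$. By Lemma \ref{lem:signal}, $S$ is accepted with high probability.

Now condition on the first part, and let $T\subset\hM$ meet $N$. In setting (arb), condition also on the whole noise matrix and take $U=T\cap N$. If $U$ is singular, then $T$ is not accepted. Otherwise Lemma \ref{lem:null} applies with $A=(T\setminus U)\cup\{0\}$. In setting (ind), let $U$ be one noise covariate in $T$, and apply Lemma \ref{lem:null} to it conditionally on the other variables. In both cases $T$ is accepted with probability at most $\kappa p^{-\delta/4}$. There are at most $(m+1)^s=O(p^{\delta/8})$ sets $T$, so with high probability none that meets $N$ is accepted.
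\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:pair}]
Label the relevant covariates $1$ and $2$, and put $a=-\frac12\log(1-\rho^2)$ and $b=-\frac12\log(1-R^2)$. The four nontrivial partitions of $\{0,1,2\}$ give
\[
\Ja=\min\big\{b,\ (a+b)/2,\ I(\{1\},\{0,2\}),\ I(\{2\},\{0,1\})\big\}.
\]
The last two terms are at least $a$. Hence $n\Ja\ge\frac12\min(u,v)\log p$, and Theorem \ref{thm:exact}(a) gives the first claim.

For the second claim, choose $\rho$ and $R^2$ so that both conditions hold with equality. If $v<2$, then $n\Ja\le nb=(v/2)\log p$ for any coefficients giving this $R^2$. If $u<2$, let $\beta_2\to0$ with $\rho$ and $R^2$ fixed. Then $I(\{2\},\{0,1\})\to a$, so a sufficiently small $\beta_2\ne0$ gives $n\Ja\le\frac14(u+2)\log p$. Theorem \ref{thm:exact}(b) applies in both cases.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:sis}]
Let $j$ attain $\Jm$. Deleting the other relevant covariates cannot worsen the rank of $j$. This leaves $p'=p-|S|+1$ covariates, of which one is relevant, and the exponent for that problem is $(1-n\Jm/\log p')_+$. Apply Theorem \ref{thm:lower} with $\delta/2$. By invariance under relabeling, location and scale, SIS has the same success probability for all laws in that model.
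\end{proof}

\end{document}
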